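\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\sx}{\sigma_{\bx}}
\newcommand{\sy}{\sigma_{\by}}
\newcommand{\rxy}{\rho_{\bx,\by}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Codes of minimum mean energy for channels with gain and offset mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
S.R. Blackburn defined a minimum distance for codes on the Gaussian channel with unknown gain and offset. We ask how small the mean energy of a code of length $n\geq 4$ can be, given its size and minimum distance. Codes whose words have equal energy are spherical codes in dimension $n-1$, and so obey Levenshtein's bound. We prove that this bound holds for all codes, with the mean energy in place of the common energy, and that only equal energy codes attain it. So every spherical code that meets Levenshtein's bound, such as the minimal vectors of $E_8$ or of the Leech lattice, has minimum mean energy. In contrast, unequal energies are strictly better for all sizes from $n+1$ to $2n-3$.
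\end{abstract}

\section{Introduction}

Fix an integer $n\geq 4$, and set $d=n-1$. Let $\bo\in\bR^n$ be the all-one vector, let $Z\cong\bR^d$ be its orthogonal complement, and let $\zeta:\bR^n\rightarrow Z$ be the orthogonal projection. For vectors $\bx$ and $\by$ we write
\[
\sx=\|\zeta(\bx)\|\quad\text{and}\quad
\rxy=\frac{\langle\zeta(\bx),\zeta(\by)\rangle}{\sx\sy},
\]
the latter being defined when $\sx\sy\neq0$. We call $\sx^2$ the \emph{energy} of $\bx$, and $\zeta(\bx)/\sx$ its \emph{direction}. A \emph{code} is a finite set $C\subseteq\bR^n$ of at least two vectors, with non-zero energies and distinct directions.

In the channel of Immink and Weber~\cite{IW}, which models charge leakage in flash memory, a codeword $\bx$ is received as $a(\bx+\bm{\nu})+b\bo$. The gain $a>0$ and offset $b$ are unknown, and $\bm{\nu}$ has independent $N(0,\sigma^2)$ entries. Blackburn~\cite{Bl} studied maximum likelihood decoding for this channel, and introduced the squared distance
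\[
\delta'(\bx,\by)=\begin{cases}
\sx^2\sy^2(1-\rxy^2)/\sigma_{\bx+\by}^2&\text{if }\rxy>-\min\{\sx/\sy,\sy/\sx\},\\
\min\{\sx^2,\sy^2\}&\text{otherwise.}
\end{cases}
\]
Let $\delta'(C)$ be its minimum over pairs of distinct codewords. Blackburn showed that his decoder fails with probability at most $\Pr(\chi^2(d)\geq\delta'(C)/\sigma^2)$.

Scaling a code up increases its minimum distance, at a cost in energy. So we measure a code by its \emph{normalised mean energy}
\[
\eps(C)=\frac{1}{|C|\,\delta'(C)}\sum_{\bx\in C}\sx^2,
\]
and write $\eps(n,M)$ for the infimum of $\eps(C)$ over codes of length $n$ and size $M$. A code attaining the infimum is \emph{optimal}. Which codes are optimal? In particular, does it ever help to give different codewords different energies?

When $\sx=\sy$ we have $\delta'(\bx,\by)=\sx^2(1-\rxy)/2$. So an equal energy code has $\eps(C)=2/(1-s)$, where $s$ is the largest inner product between two of its directions. Such a code is just a spherical code, and satisfies Levenshtein's bound $|C|\leq L_d(s)$; see~\cite{Lev}. A general code has more freedom. A word of high energy can sit in a small gap between other directions, and a word with room around it can have its energy lowered.

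Our main result is that \emph{every} code satisfies
\[
|C|\leq L_d\bigl(1-2/\eps(C)\bigr),
\]
and that equality forces all energies to be equal. This determines $\eps(n,M)$ whenever some spherical code of size $M$ in $\bR^{n-1}$ meets Levenshtein's bound. For example, $\eps(9,240)=\eps(25,196560)=4$, and the optimal codes come only from $E_8$ and the Leech lattice. We also show that no equal energy code is optimal when $n+1\leq M\leq 2n-3$.

We know of no earlier work on $\eps(n,M)$. The largest $q$-ary codes for the noiseless channel are found in~\cite{WIB}. The closest results come from geometry, since a code turns out to be a packing of spherical caps of unequal radii. De Laat, Oliveira and Vallentin~\cite{LOV} extended the linear programming method of~\cite{DGS} to a semidefinite program for finitely many radii, and Dostert, Kolpakov and Oliveira~\cite{DKO} allowed a continuum of radii. Bockhaus and Glazyrin~\cite{BG} recently found exact solutions to such a program, showing that the average kissing numbers in dimensions $8$ and $24$ are $240$ and $196560$. They use the same pairwise constraint as we do, and bound a sum of weights $g(r)$ of radii satisfying $g(r)+g(1/r)\geq2$. Our proof uses the method of these papers. What is new is an explicit solution, for every dimension $d\geq 3$ and every $s$, whose weight is affine in the energy and which loses nothing against Levenshtein's bound. It depends on a strengthening of the positive definiteness of Levenshtein's polynomials.

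Section~\ref{sec:prelim} recalls Levenshtein's bound, and Section~\ref{sec:positive} proves the positivity property we need. The main result is proved in Section~\ref{sec:bound}. Section~\ref{sec:compare} gives sizes for which equal energies are optimal and sizes for which they are not. Section~\ref{sec:comments} contains geometric consequences and open problems.

\section{Preliminaries}
\label{sec:prelim}

The facts about orthogonal polynomials that we use without proof can be found in~\cite{AAR}.

Let $\mu$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{(d-3)/2}$. Let $G_0,G_1,\ldots$ be its orthogonal (Gegenbauer) polynomials, with $G_m(1)=1$. For a polynomial $F$, write $F=\sum_m\widehat F_mG_m$; thus $\widehat F_0=\int F\,d\mu$. We say $F$ is \emph{positive definite} if $\widehat F_m\geq0$ for all $m$. Each kernel $G_m(\langle\bu,\bv\rangle)$ is positive semidefinite on the unit sphere of $\bR^d$. The integral $\int G_iG_jG_m\,d\mu$ is non-negative, and vanishes unless $|i-j|\leq m\leq i+j$.

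For $e\in\{0,1\}$, let $d\mu_e=(1+t)^e\,d\mu$. Let $q_0,q_1,\ldots$ be the orthogonal polynomials for $\mu_e$, with $q_i(1)=1$, and set $\omega_i=1/\int q_i^2\,d\mu_e$. Their leading coefficients are positive, and their three term recurrence takes the form
\begin{equation}
\label{eqn:rec}
\omega_i(t-1)q_i=h_i(q_{i+1}-q_i)+h_{i-1}(q_{i-1}-q_i),
\end{equation}
where $h_i=\omega_i\omega_{i+1}\int tq_iq_{i+1}\,d\mu_e>0$ and $h_{-1}=0$.

The polynomial $(q_i-q_{i+1})/(1-t)$ is the degree $i$ orthogonal polynomial for $(1-t)\,d\mu_e$, and has positive leading coefficient. For $i\geq1$ let $t_{i,e}$ be its largest zero, and set $t_{0,1}=-1$. It is known that $t_{k-1,1}<t_{k,0}<t_{k,1}$, and that the intervals
\[
I_{2k-1}=[t_{k-1,1},t_{k,0}],\qquad I_{2k}=[t_{k,0},t_{k,1}]\qquad(k\geq1)
\]
cover $[-1,1)$; see~\cite{Lev} or~\cite[Section~2.3]{BDHSS}. Given $s\in[-1,1)$, choose $k\geq1$ and $e\in\{0,1\}$ so that $s\in I_\tau$, where $\tau=2k-1+e$. The interlacing of zeros gives
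\begin{equation}
\label{eqn:monotone}
q_0(s)>q_1(s)>\cdots>q_k(s)\quad\text{and}\quad q_{k+1}(s)\geq q_k(s).
\end{equation}

Let $K$ be a non-zero polynomial of degree at most $k-1$ such that, for some constant $N$,
\begin{equation}
\label{eqn:kernel}
\int K(t)g(t)(1-t)\,d\mu_e=Ng(s)\quad\text{whenever }\deg g\leq k-1.
\end{equation}
This determines $K$ up to a scalar: it is the Christoffel--Darboux kernel of $(1-t)\,d\mu_e$ at $s$. Taking $g=K$ shows that $N\neq0$. Define
\begin{equation}
\label{eqn:Pc}
P=(1+t)^eK^2\quad\text{and}\quad c=\frac{\int tP\,d\mu}{\int P\,d\mu}<1.
\end{equation}
\emph{Levenshtein's polynomial} is $f=(t-s)P$, and his bound is
\begin{equation}
\label{eqn:L}
L_d(s)=\frac{f(1)}{\widehat f_0}=\frac{1-s}{c-s}\cdot\frac{P(1)}{\widehat P_0}.
\end{equation}
(At a common endpoint of two intervals, both choices give the same value.) A set of unit vectors whose pairwise inner products are at most $s$ has size at most $L_d(s)$. We say the set \emph{meets the bound at $s$} if its size is exactly $L_d(s)$.

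Statements like the next lemma are well known; compare the strengthened Krein condition of~\cite{Lev}. We include a proof for completeness.

\begin{lemma}
\label{lem:product}
The polynomial $(1+t)^eq_iq_j$ is positive definite for all $i,j\geq0$.
\end{lemma}
\begin{proof}
The case $e=0$ is stated above, so let $e=1$. Then $q_i=(G_i+G_{i+1})/(1+t)$. The identities
\[
(1-t^2)G_i'=i(G_{i-1}-tG_i)=(i+d-2)(tG_i-G_{i+1})
\]
show that $q_i=G_a+(1-t)G_a'/\alpha$ for both of the choices
\[
(a,\alpha)=(i+1,\,i+1)\quad\text{and}\quad(a,\alpha)=(i,\,-(i+d-2)).
\]
Set $\lambda_z=z(z+d-2)$, so $\lambda_a=\lambda_\alpha$ for either choice. Similarly, write $q_j=G_b+(1-t)G_b'/\beta$.

The operator $F\mapsto(1-t^2)F''-(d-1)tF'$ is symmetric with respect to $\mu$, and multiplies $G_m$ by $-\lambda_m$. Applying it to $G_aG_b$ gives
\[
2\int(1-t^2)G_a'G_b'G_m\,d\mu=(\lambda_a+\lambda_b-\lambda_m)\int G_aG_bG_m\,d\mu.
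\]
Suppose that $a+b+m$ is even. Expanding, and discarding odd functions,
\begin{align*}
\int(1+t)q_iq_jG_m\,d\mu
&=\int\Bigl(G_aG_b+\frac{1-t^2}{\alpha\beta}G_a'G_b'\Bigr)G_m\,d\mu\\
&=\frac{\lambda_{\alpha+\beta}-\lambda_m}{2\alpha\beta}\int G_aG_bG_m\,d\mu.
\end{align*}
If $i+j+m$ is even, take $a=i+1$ and $b=j+1$. Then $\alpha\beta>0$, and the last integral vanishes unless $m\leq\alpha+\beta$. If $i+j+m$ is odd, assume $i\geq j$ and take $a=i$ and $b=j+1$. Then $\alpha\beta<0$ and $\lambda_{\alpha+\beta}=\lambda_{i-j-1}\leq\lambda_{|i-j-1|}$, and the last integral vanishes unless $m\geq|i-j-1|$. In both cases the expression is non-negative.
\end{proof}

\section{Moving the root of Levenshtein's polynomial}
\label{sec:positive}

Levenshtein proved that $(t-s)P$ is positive definite. If we keep $P$ fixed and move the root $s$ to the right, the constant Gegenbauer coefficient falls, and it reaches zero at $c$. This section shows that no other coefficient reaches zero first.

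\begin{theorem}
\label{thm:positive}
Let $s\in I_\tau$, and define $P$ and $c$ by~\eqref{eqn:Pc}. Then $c>s$, and $P$ is positive definite. Moreover, $A=(t-c)P$ has $\widehat A_0=0$ and $\widehat A_m>0$ for $1\leq m\leq\tau=\deg A$.
\end{theorem}

We first find a convenient expression for $K$. Set $\eta=(s-1)q_k(s)$. Evaluating~\eqref{eqn:rec} at $t=s$ with $i=k$, and using~\eqref{eqn:monotone}, shows that $\eta>0$. Set $\kappa_i=q_i(s)-q_k(s)$, so $\kappa_0>\kappa_1>\cdots>\kappa_k=0$. For $0\leq i<k$ define
\[
\theta_i=s+\eta/\kappa_i,\qquad K_i=\omega_i\kappa_iq_i,\qquad
R_i=h_i(\kappa_iq_{i+1}-\kappa_{i+1}q_i).
\]
Note that $s<\theta_0<\theta_1<\cdots<\theta_{k-1}$, and that $R_{k-1}$ is a positive multiple of~$q_k$.

\begin{lemma}
\label{lem:K}
For $0\leq j<k$,
\begin{equation}
\label{eqn:telescope}
R_j=\sum_{i\leq j}(t-\theta_i)K_i.
\end{equation}
Moreover, $K=\sum_{i<k}K_i$ satisfies~\eqref{eqn:kernel}.
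\end{lemma}
\begin{proof}
For $i<k$ we have $(s-1)q_i(s)=(\theta_i-1)\kappa_i$. So~\eqref{eqn:rec} at $t=s$ reads
\[
\omega_i(\theta_i-1)\kappa_i=h_i(\kappa_{i+1}-\kappa_i)+h_{i-1}(\kappa_{i-1}-\kappa_i).
\]
Subtract $q_i$ times this equation from $\kappa_i$ times~\eqref{eqn:rec}. The result is $(t-\theta_i)K_i=R_i-R_{i-1}$, where $R_{-1}=0$. Summing gives~\eqref{eqn:telescope}.

The case $j=k-1$ of~\eqref{eqn:telescope} may be written
\[
(t-s)K=\eta\sum_{i<k}\omega_iq_i+R_{k-1}.
\]
Hence $\int(t-s)Kp\,d\mu_e=\eta\,p(1)$ when $\deg p\leq k-1$, as we see by checking $p=q_0,\ldots,q_{k-1}$. Taking $p=(1-t)(g(t)-g(s))/(t-s)$ gives~\eqref{eqn:kernel}, with $N=\int K(t)(1-t)\,d\mu_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Take $K$ as in Lemma~\ref{lem:K}. Let $\mathcal{Q}$ be the cone of non-negative linear combinations of the products $q_iq_j$. By Lemma~\ref{lem:product}, $(1+t)^eF$ is positive definite for all $F\in\mathcal{Q}$. Since $K^2\in\mathcal{Q}$, the polynomial $P$ is positive definite.

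The main point is that $KR_j\in\mathcal{Q}$ for $0\leq j<k$, despite the minus sign in the definition of $R_j$. Indeed, \eqref{eqn:telescope} gives
\begin{equation}
\label{eqn:tK}
tK=\sum_{l<k}\theta_lK_l+R_{k-1},
\end{equation}
and therefore
\begin{align*}
KR_j=\sum_{i\leq j}K_i\,(tK-\theta_iK)
&=\sum_{i\leq j}\sum_{l<k}(\theta_l-\theta_i)K_iK_l+R_{k-1}\sum_{i\leq j}K_i\\
&=\sum_{i\leq j<l<k}(\theta_l-\theta_i)K_iK_l+R_{k-1}\sum_{i\leq j}K_i.
\end{align*}
Here the terms with $i,l\leq j$ have cancelled by antisymmetry. Every remaining term lies in $\mathcal{Q}$, because the $\theta_i$ increase.

By orthogonality and~\eqref{eqn:tK},
\[
c=\sum_{i<k}\theta_i\omega_i\kappa_i^2\Big/\sum_{i<k}\omega_i\kappa_i^2.
\]
In particular $c>s$. The numbers $(\theta_i-c)\omega_i\kappa_i^2$ sum to zero, and the negative ones come first. So the tails $T_j=\sum_{j<i<k}(\theta_i-c)\omega_i\kappa_i^2$ are non-negative. Summation by parts gives
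\[
\sum_{i<k}(\theta_i-c)K_i
=\sum_{j=0}^{k-2}T_j\Bigl(\frac{q_{j+1}}{\kappa_{j+1}}-\frac{q_j}{\kappa_j}\Bigr)
=\sum_{j=0}^{k-2}\frac{T_j}{h_j\kappa_j\kappa_{j+1}}R_j.
\]
The left hand side is $(t-c)K-R_{k-1}$, by~\eqref{eqn:tK}. Multiplying by $K$, we find that $(t-c)K^2-KR_{k-1}\in\mathcal{Q}$.

Thus $A$ is the sum of a positive definite polynomial and strictly positive multiples of $(1+t)^eq_iq_k$ for $0\leq i<k$. Each $(1+t)^eq_iq_k$ is positive definite. Its leading coefficient, that of $G_{k+i+e}$, is positive. Its coefficient of $G_{k-i}$ has the sign of $\int q_k(q_iG_{k-i})\,d\mu_e$, which is positive because $q_iG_{k-i}$ has degree $k$ and a positive leading coefficient. The indices $k-i$ and $k+i+e$ cover $1,2,\ldots,\tau$. Finally, $\widehat A_0=0$ by the definition of $c$.
\end{proof}

\section{The bound on mean energy}
\label{sec:bound}

We now prove our main result.

\begin{theorem}
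\label{thm:main}
Let $s\in[-1,1)$, and let $C$ be a code of length $n=d+1\geq4$ with $\eps(C)\leq2/(1-s)$. Then $|C|\leq L_d(s)$. If equality holds, every codeword has energy $2\delta'(C)/(1-s)$, and the directions of the codewords meet Levenshtein's bound at $s$.
\end{theorem}

We may always take $s=1-2/\eps(C)$, since $\delta'(\bx,\by)\leq\min\{\sx^2,\sy^2\}$ by~\cite[Section~4]{Bl}, and so $\eps(C)\geq1$.

Call a finite set $X\subseteq Z\setminus\{\mathbf{0}\}$ \emph{separated} if
\begin{equation}
\label{eqn:separated}
\|\bx\|\,\|\by\|\,(1-\rxy)\geq2\quad\text{for all distinct }\bx,\by\in X.
\end{equation}
With $\|\bx\|=1+1/r$, this is the constraint in~\cite[Lemma~3.4]{BG}.

\begin{lemma}
\label{lem:separated}
If $\delta'(C)\geq1$, then $\zeta(C)$ is separated.
\end{lemma}
\begin{proof}
We show that $\delta'(\bx,\by)\leq\sx\sy(1-\rxy)/2$. In the first case of the definition of $\delta'$, this follows from
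\[
\sigma_{\bx+\by}^2=\sx^2+\sy^2+2\sx\sy\rxy\geq2\sx\sy(1+\rxy)>0.
\]
In the second case, assume that $\sx\leq\sy$. Then $\rxy\leq-\sx/\sy$, and so $\sx\sy(1-\rxy)\geq\sx\sy+\sx^2\geq2\sx^2$.
\end{proof}

Let $P$, $c$ and $A$ be as in Theorem~\ref{thm:positive}, and set $E=2/(1-c)$. Given a separated set $X$, define
\[
w_\bx=1-\|\bx\|^2/E,\qquad X_+=\{\bx\in X:w_\bx>0\},\qquad W=\sum_{\bx\in X_+}w_\bx.
\]
For $\bx\in X_+$, define the positive numbers
\[
b_\bx=\sqrt{2/\|\bx\|^2-2/E}\quad\text{and}\quad m_\bx=\|\bx\|^2b_\bx/2.
\]
Note that $b_\bx m_\bx=w_\bx$.

\begin{lemma}
\label{lem:weights}
Every separated set has $W\leq P(1)/\widehat P_0$. When equality holds:
\begin{enumerate}
\item[(i)] for distinct $\bx,\by\in X_+$, either $P(\rxy)=0$, or both $\|\bx\|=\|\by\|$ and $\rxy=1-2/\|\bx\|^2$;
\item[(ii)] for every non-zero $\bx\in Z$ and every polynomial $F$ of degree at most $\tau$,
\[
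\sum_{\by\in X_+}m_\by F(\rxy)=\widehat F_0\sum_{\by\in X_+}m_\by.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For distinct $\bx,\by\in X$, the condition~\eqref{eqn:separated} says that
\begin{equation}
\label{eqn:gap}
c-\rxy\geq\frac{2}{\|\bx\|\,\|\by\|}-\frac2E.
\end{equation}
When $\bx,\by\in X_+$ the right hand side is positive, and its square is
\[
b_\bx^2b_\by^2+\frac4E\Bigl(\frac1{\|\bx\|}-\frac1{\|\by\|}\Bigr)^2.
\]
Hence $\rxy-c+b_\bx b_\by\leq0$, with equality only when $\|\bx\|=\|\by\|$ and $\rxy=1-2/\|\bx\|^2$. Now consider
\begin{align*}
S&=\sum_{\bx,\by\in X_+}m_\bx m_\by A(\rxy)+\sum_{\bx,\by\in X_+}w_\bx w_\by P(\rxy)\\
&=\sum_{\bx,\by\in X_+}m_\bx m_\by(\rxy-c+b_\bx b_\by)P(\rxy).
\end{align*}
By Theorem~\ref{thm:positive}, the two sums on the first line are at least $0$ and $\widehat P_0W^2$ respectively. On the second line, the terms with $\bx\neq\by$ are at most $0$, since $P\geq0$ on $[-1,1]$. The term with $\by=\bx$ is $2m_\bx^2P(1)/\|\bx\|^2=w_\bx P(1)$. So
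\[
\widehat P_0W^2\leq S\leq P(1)W,
\]
and the bound follows.

Suppose that equality holds. Then every term with $\bx\neq\by$ on the second line is zero, which gives~(i). Also, the first sum on the first line is zero. Since $\widehat A_l>0$ for $1\leq l\leq\tau$, we have $\sum_{\bx,\by\in X_+}m_\bx m_\by G_l(\rxy)=0$ for these $l$. The Cauchy--Schwarz inequality for the positive semidefinite kernel $G_l$ now shows that $\sum_{\by\in X_+}m_\by G_l(\rxy)=0$ for every non-zero $\bx\in Z$. Expanding $F$ gives~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale $C$ so that $\delta'(C)=1$, and let $X=\zeta(C)$. Then $|X|=|C|$, the set $X$ is separated, and the mean of $\|\bx\|^2$ over $X$ is at most $2/(1-s)$. We use nothing else about $X$. The mean of $w_\bx$ is at least $1-(1-c)/(1-s)$, and so
\begin{equation}
\label{eqn:chain}
|X|\,\frac{c-s}{1-s}\leq\sum_{\bx\in X}w_\bx\leq W\leq\frac{P(1)}{\widehat P_0}.
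\end{equation}
Since $c>s$, this gives $|X|\leq L_d(s)$ by~\eqref{eqn:L}.

Suppose that $|X|=L_d(s)$, so equality holds throughout~\eqref{eqn:chain}. Then the mean of $\|\bx\|^2$ is exactly $2/(1-s)$, no $w_\bx$ is negative, $X_+$ is non-empty, and (i) and (ii) of Lemma~\ref{lem:weights} hold.

We claim that $X=X_+$. If not, some $\bx\in X$ has $\|\bx\|^2=E$. By~\eqref{eqn:gap}, $\rxy<c$ for all $\by\in X_+$. Taking $F=A$ in~(ii) gives $\sum_{\by\in X_+}m_\by(\rxy-c)P(\rxy)=0$, so $P(\rxy)=0$ for all $\by\in X_+$. This contradicts~(ii) with $F=P$, and proves the claim.

Suppose that $k\geq2$. Fix $\bx\in X$, set $s_\bx=1-2/\|\bx\|^2$, and let
\[
F=(t-s_\bx)(1-t)(1+t)^eK.
\]
This polynomial has degree $k+1+e\leq\tau$. By~(i) it vanishes at $\rxy$ for all $\by\in X$, so $\widehat F_0=0$ by~(ii). But $\widehat F_0=N(s-s_\bx)$ by~\eqref{eqn:kernel}. Hence $s_\bx=s$.

Suppose instead that $k=1$, so $P$ is a multiple of $(1+t)^e$. If $e=0$, then (i) shows that all norms are equal. If $e=1$, then (i) shows that two vectors of different norms must have opposite directions. In this case $c=1/d$ and $s\geq t_{1,0}=-1/d$, so $|X|=2d(1-s)/(1-ds)>2$. A third vector of $X$ would be opposite to neither, and so would have the same norm as both. So again all norms are equal.

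In every case $\|\bx\|^2=2/(1-s)$ for all $\bx\in X$. Then~\eqref{eqn:separated} gives $\rxy\leq s$ for distinct $\bx$ and $\by$, as required.
\end{proof}

As an example, let $d=8$ and $s=1/2$. We may take $P=(t+1)(t+\frac12)^2t^2$, for which $P(1)=9/2$, $\widehat P_0=17/160$ and $c=10/17$. Lemma~\ref{lem:weights} says that a code of length $9$ and minimum distance $1$, of any size, satisfies
\[
\sum_{\bx\in C}\max\{34-7\sx^2,\,0\}\leq1440.
\]
The $240$ roots of $E_8$, scaled to have energy $4$, give equality.

\section{Comparing equal and unequal energies}
\label{sec:compare}

The following is immediate from Theorem~\ref{thm:main}.

\begin{corollary}
\label{cor:sharp}
Suppose that some set of $M\geq2$ unit vectors in $\bR^{n-1}$ meets Levenshtein's bound at $s$. Then $\eps(n,M)=2/(1-s)$. The optimal codes are exactly the equal energy codes whose directions form such a set.
\end{corollary}

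The known sets meeting the bound are listed in~\cite{Lev} and~\cite[Table~1]{CK}. Simplices and cross polytopes give
\[
\eps(n,M)=2-2/M\quad(2\leq M\leq n)\qquad\text{and}\qquad\eps(n,2n-2)=2.
\]
For each prime power $q$, the isotropic subspace codes give $\eps(n,M)=2q^2/(q^2-1)$ when $n-1=q(q^2-q+1)$ and $M=(q+1)(q^3+1)$. Some individual values are as follows.
\[
\begin{array}{c|cccccccccc}
n&4&6&7&8&9&23&23&24&24&25\\
M&12&16&27&56&240&275&891&552&4600&196560\\ \hline
\rule{0pt}{3ex}\eps(n,M)&\frac{5+\sqrt5}{2}&\frac52&\frac83&3&4&\frac{12}5&\frac83&\frac52&3&4
\end{array}
\]
The spherical codes of sizes $56$, $240$, $4600$ and $196560$ are unique~\cite{BS}. So these optimal codes are unique up to scaling, orthogonal maps of $Z$, and adding multiples of $\bo$ to codewords.

Some of the optimal codes need very few charge levels. Take the $72$ permutations of $(0,2,1,1,1,1,1,1,1)$ and the $168$ binary words of length $9$ and weight $3$ or $6$. Their images under $\zeta$ have squared norm $2$ and inner products at most $1$. So this ternary code is optimal among all real codes of length $9$ and size $240$. Similarly, the $56$ binary words of length $8$ and weight $2$ or $6$ form an optimal code.

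We now turn to the sizes between those of the simplex and the cross polytope. Rankin~\cite{Ra} showed that among any $d+2$ unit vectors in $\bR^d$, some two have non-negative inner product. So for $d+2\leq M\leq2d$, the best equal energy codes have $\eps(C)=2$.

\begin{theorem}
\label{thm:unequal}
Let $M=2d-j$, where $1\leq j\leq d-2$. Then
\[
2-\frac{2j}{M(d-1)}\leq\eps(n,M)<2-\frac{2j}{M(M+2)}.
\]
In particular, no equal energy code of size $M$ is optimal.
\end{theorem}

The construction uses a symmetry of the distance condition. When $\sx\geq1$, set $z_\bx=\sqrt{\sx^2-1}$, and define $\alpha_\bx\in(0,\pi/2]$ by $\sin\alpha_\bx=1/\sx$.

\begin{lemma}
\label{lem:caps}
For vectors $\bx$ and $\by$ of non-zero energy, the following are equivalent:
\begin{enumerate}
\item[(a)] $\delta'(\bx,\by)\geq1$;
\item[(b)] $\sx,\sy\geq1$, and the open spherical caps of radii $\alpha_\bx$ and $\alpha_\by$ about the directions of $\bx$ and $\by$ are disjoint;
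\item[(c)] $\sx,\sy\geq1$, and $\langle\zeta(\bx),\zeta(\by)\rangle-z_\bx z_\by\leq-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\cite[Lemma~3]{Bl}, (a) holds exactly when no ray from the origin in $Z$ meets both of the open unit balls centred at $\zeta(\bx)$ and $\zeta(\by)$. If $\sx<1$, every ray meets the first ball. Otherwise, the rays meeting it are those at an angle less than $\alpha_\bx$ from $\zeta(\bx)$. So (a) and (b) are equivalent. The caps are disjoint exactly when $\rxy\leq\cos(\alpha_\bx+\alpha_\by)$, and multiplying this by $\sx\sy$ gives~(c).
\end{proof}

So a code with $\delta'(C)\geq1$ corresponds to a set of points $(\bx,z)\in Z\times\bR$ with $z\geq0$, on which the Lorentz form $\langle\bx,\bx'\rangle-zz'$ is $1$ for equal points and at most $-1$ for distinct points. A Lorentz transformation therefore produces another such code, provided that the last coordinates stay non-negative. This is the classical action of the M\"obius group on caps, which is used to optimise and to centre cap packings in~\cite{BE,La}.

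\begin{proof}[Proof of Theorem~\ref{thm:unequal}]
For the lower bound, use Lemmas~\ref{lem:separated} and~\ref{lem:weights} with $s=0\in I_2$, so that $P=1+t$ and $c=1/d$. We obtain $M\bigl(1-\frac{d-1}{2d}\eps(C)\bigr)\leq2$, which rearranges to the stated inequality.

For the upper bound, let $\be_1,\ldots,\be_d$ be an orthonormal basis of $Z$. Start with the $M$ vectors $\sqrt2\,\be_i$ for $i\leq j$ and $\pm\sqrt2\,\be_i$ for $i>j$. They have $z=1$ and satisfy Lemma~\ref{lem:caps}(c). Set
\[
\bv=(\be_1+\cdots+\be_j)/\sqrt j,\qquad\beta=\sqrt{2j}/(M+2),\qquad\gamma=\sqrt{1+\beta^2},
\]
and apply the Lorentz transformation
\[
(\bx,z)\mapsto\Bigl(\bx+\bigl((\gamma-1)\langle\bx,\bv\rangle-\beta z\bigr)\bv,\ \gamma z-\beta\langle\bx,\bv\rangle\Bigr).
\]
The new last coordinate is $\gamma-2/(M+2)>0$ for the first $j$ vectors, and $\gamma$ for the others. So we obtain a code $C$ of size $M$ with $\delta'(C)\geq1$. Since $\gamma>1$, its total energy is
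\begin{align*}
M+\sum_{\bx\in C}z_\bx^2
&=2M+\frac{2jM}{(M+2)^2}-\frac{4j\gamma}{M+2}+\frac{4j}{(M+2)^2}\\
&<2M-\frac{2j}{M+2}.\qedhere
\end{align*}
\end{proof}

Together, Corollary~\ref{cor:sharp} and Theorem~\ref{thm:unequal} show that for $2\leq M\leq2n-2$, an equal energy code can be optimal if and only if $M\leq n$ or $M=2n-2$.

\section{Comments}
\label{sec:comments}

\subsection{Two geometric consequences}
Let $d\geq3$. Suppose that $M\geq2$ open caps, of radii $\alpha_1,\ldots,\alpha_M\in(0,\pi/2]$, are disjoint on the unit sphere of $\bR^d$. Define a mean radius $\alpha\in(0,\pi/2]$ by
\[
\frac1{\sin^2\alpha}=\frac1M\sum_{i=1}^M\frac1{\sin^2\alpha_i}.
\]
By Lemma~\ref{lem:caps} and Theorem~\ref{thm:main}, $M\leq L_d(\cos2\alpha)$, and equality forces the caps to be congruent.

Next, let $\bu_1,\ldots,\bu_M$ be distinct unit vectors, and let $D_i$ be the Euclidean distance from $\bu_i$ to its nearest neighbour. The vectors $2\bu_i/D_i$ are separated, because $\|\bu_i-\bu_j\|^2\geq D_iD_j$. So if $M=L_d(s)$, the proof of Theorem~\ref{thm:main} gives $\sum_iD_i^{-2}\geq M/(2-2s)$. By the power mean inequality, a spherical code that meets Levenshtein's bound minimises $\sum_iD_i^{-p}$ for every $p\geq2$, among sets of its size. These sums are the nearest neighbour Riesz energies, whose asymptotics are studied in~\cite{HSV}. They are not sums of a pair potential, so the universal optimality theorem of~\cite{CK} does not cover them.

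\subsection{Why does the unknown gain matter?}
If the gain were known, the natural replacement for $\delta'(\bx,\by)$ would be $\|\zeta(\bx)-\zeta(\by)\|^2/4$. The two distances agree on equal energy codes, but Theorem~\ref{thm:main} is false for the second. Replacing one root of $E_8$ by the origin preserves the minimum Euclidean distance and lowers the mean energy. (A small generic translation then removes the word of zero energy.)

\subsection{Future work}
Theorem~\ref{thm:main} does not improve any bound for spherical codes themselves, and Levenshtein's bound is not the best known at all parameters; see~\cite{Sa} for recent asymptotic results. Any bound for spherical codes transfers to our setting with some loss. Indeed, suppose that $\delta'(C)=1$, $\eps(C)\leq2/(1-s)$ and $s<s'<1$. By Markov's inequality, a proportion at least $(s'-s)/(1-s)$ of the codewords have energy at most $2/(1-s')$, and their directions have inner products at most $s'$. It would be interesting to know which other bounds transfer without loss. In particular, is the $600$-cell optimal for $n=5$ and $M=120$? We also do not know the exact value of $\eps(n,M)$ in the range of Theorem~\ref{thm:unequal}.

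\begin{thebibliography}{99}
\bibitem{AAR} G.E. Andrews, R. Askey and R. Roy, \emph{Special Functions}, Cambridge University Press, 1999.
\bibitem{BS} E. Bannai and N.J.A. Sloane, `Uniqueness of certain spherical codes', \emph{Canad. J. Math.} 33 (1981), 437--449.
\bibitem{BE} M. Bern and D. Eppstein, `Optimal M\"obius transformations for information visualization and meshing', arXiv:cs/0101006.
\bibitem{Bl} S.R. Blackburn, `Maximum likelihood decoding for multilevel channels with gain and offset mismatch', arXiv:1509.02748.
\bibitem{BG} M. Bockhaus and A. Glazyrin, `New upper bounds for average kissing numbers', arXiv:2610.36675.
\bibitem{BDHSS} P.G. Boyvalenkov, P.D. Dragnev, D.P. Hardin, E.B. Saff and M.M. Stoyanova, `Universal lower bounds for potential energy of spherical codes', arXiv:1503.07228.
\bibitem{CK} H. Cohn and A. Kumar, `Universally optimal distribution of points on spheres', \emph{J. Amer. Math. Soc.} 20 (2007), 99--148.
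\bibitem{DGS} P. Delsarte, J.M. Goethals and J.J. Seidel, `Spherical codes and designs', \emph{Geom. Dedicata} 6 (1977), 363--388.
\bibitem{DKO} M. Dostert, A. Kolpakov and F.M. de Oliveira Filho, `Semidefinite programming bounds for the average kissing number', arXiv:2003.11832.
\bibitem{HSV} D.P. Hardin, E.B. Saff and O. Vlasiuk, `Asymptotics of $k$-nearest neighbor Riesz energies', arXiv:2201.00474.
\bibitem{IW} K.A.S. Immink and J.H. Weber, `Minimum Pearson distance detection for multilevel channels with gain and/or offset mismatch', \emph{IEEE Trans. Inform. Theory} 60 (2014), 5966--5974.
\bibitem{LOV} D. de Laat, F.M. de Oliveira Filho and F. Vallentin, `Upper bounds for packings of spheres of several radii', arXiv:1206.2608.
\bibitem{La} Z. L\'angi, `Centering Koebe polyhedra via M\"obius transformations', arXiv:1804.07572.
\bibitem{Lev} V.I. Levenshtein, `Universal bounds for codes and designs', in \emph{Handbook of Coding Theory} (V.S. Pless and W.C. Huffman, eds.), Elsevier, 1998, 499--648.
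\bibitem{Ra} R.A. Rankin, `The closest packing of spherical caps in $n$ dimensions', \emph{Proc. Glasgow Math. Assoc.} 2 (1955), 139--144.
\bibitem{Sa} A. Salmon, `The rate of the Delsarte bound for binary codes and spheres', arXiv:2610.21263.
\bibitem{WIB} J.H. Weber, K.A.S. Immink and S.R. Blackburn, `Pearson codes', \emph{IEEE Trans. Inform. Theory} 62 (2016), 131--135.
\end{thebibliography}

\end{document}
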